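# A Hierarchy of Prices for Bilateral Resource Trading in Thin-Margin Sharing Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean field sharing market of Xia, Shakkottai and Subramanian, with equally likely client and server roles, and ask how much trade can be gained by using more than one price. Let $T$ be the mean lifetime. Let $\eta$ be the fraction of entrants whose budget and credit cover the cost of service, or miss it by less than about $T\ln^2T$ trade margins. For fixed $m$, under hard budgets or bank loans, every equilibrium with at most $m$ prices has trade ratio $O(\eta T^m\ln^{m-1}T+1/T)$. Under hard budgets the exponent is exact: we construct markets with $\eta=O(T^{-m})$ in which an $m$-price equilibrium completes almost all trades, while every equilibrium with fewer prices completes almost none. Under bank loans, at any fixed overdraft penalty, we obtain the same gap between one price and two. The examples have long lifetimes, thin margins, very unequal entry budgets and a large cost of going unserved.

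## I. Introduction

On a sharing platform whose users alternate between supplying and consuming a resource, today's sales pay for tomorrow's purchases. Users also leave, and they take their savings with them. When most newcomers are poor and each trade creates little currency, the platform depends on spreading the money of a few wealthy entrants through the population.

Xia, Shakkottai and Subramanian [1] model such a platform as a random matching market. They study equilibria in which all servers ask one common price, and report trade ratios close to 100% in simulations. Their focus is motivated by [1, Lemma 5], which says that a common affordable price maximizes the trade ratio. The argument there merges two prices that every client can pay. In equilibrium, however, what clients can pay depends on the prices in use.

We show that the comparison does not extend to equilibria. One price can lose almost all the trade that two prices sustain. Under hard budgets, no fixed number of prices is enough for all markets.

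The reason is that an agent meets about $T$ others in her life. With one price, a wealthy entrant can fund about $T$ agents, however wealthy she is. With a second, much higher price, she can make on the order of $T$ agents wealthy, and each of them can fund $T$ more. We prove that strategic agents can sustain such a cascade, and that no arrangement of $m$ prices reaches further by more than logarithmic factors.

### A. Mean Field Games

In a Mean Field Equilibrium (MFE) [2], [3], every agent optimizes against fixed bid distributions, and the resulting population reproduces those distributions. Our equilibria are exact, and agents may deviate to any feasible real bid. We use a fixed point argument on state-action distributions, in the manner of Jovanovic and Rosenthal [4]. The main work is to locate a fixed point with high trade.

### B. Other Related Work

Green and Zhou [5] constructed single-price equilibria in a random matching model with divisible money. The closest precedent for our examples is the work of Kamiya and Sato [6], who constructed two-price equilibria in that model and analyzed their welfare. Curtis and Wright [7] obtain a "law of two prices" in a model where tastes vary across meetings. Thus price dispersion in matching markets is not new. To our knowledge, earlier work gives neither a strict hierarchy in the number of prices nor a bound on what $m$ prices can achieve.

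Scrip systems are usually analyzed at a fixed price, with agents who stop serving once their savings reach a threshold [8]. We borrow that policy as a benchmark in one proof. Kash, Friedman and Halpern [9] argue that one price, or a small set of prices, is often a reasonable design. Our results quantify what that choice can cost in the market of [1]. Our upper bound uses the determinant argument of Muroga, Toda and Takasu [10] for the weights of threshold functions.

### C. Main Results

Let $\eta$ be the fraction of funded entrants, defined in (3) below. Fix $m\ge1$ and $\delta\in(0,1)$, and let $T$ be large.

1. Under hard budgets or bank loans, every MFE with at most $m$ prices has trade ratio $O(\eta T^m\ln^{m-1}T+1/T)$ (Theorem 1).
2. Under hard budgets, some market with $\eta=O(T^{-m})$ has an $m$-price MFE with trade ratio at least $1-\delta$. If $m\geq2$, every MFE of that market with fewer prices has trade ratio $O(T^{-1}\ln^{m-2}T)$ (Theorem 2).
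3. Under bank loans with any fixed overdraft penalty, some market has a two-price MFE with trade ratio at least $1-\delta$, while every single-price MFE has trade ratio $O(T^{-1}\ln T)$ (Theorem 3).

Thus, under hard budgets, the smallest funded fraction at which $m$ prices can sustain nearly full trade is $T^{-m}$, up to a factor $O(\ln^{m-1}T)$.

Our prices exceed the client's monetary surplus but lie below that surplus plus her cost of going unserved, as [1] permits. The thin margins in our examples are necessary (Theorem 4). We do not treat the peer loans of [1].

## II. Mean Field Model

We use the model of [1] with $p_c=p_s=1/2$, so that clients and servers are equally numerous. We write $c$ for $c_{serve}$ and $\ell>0$ for $c_{lose}$.

**Agent:** In each period an agent is a client or a server with equal probability, and meets an independent agent in the other role.

**Bids:** The server asks a price $p$. Trade takes place at $p$ if the client bids at least $p$. A client with budget $b$ may bid up to $b+\lambda$. The credit line is $\lambda=0$ in the *hard model* and $\lambda=s/(1+\alpha)$ in the *bank model*. Here $s>c>0$ is the surplus from service and $\alpha>0$ is the overdraft penalty.

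**State:** A sale changes the budget to $b+p-c$. A purchase changes it to $b+s-p-\alpha(p-b)^+$, where the last term vanishes in the hard model. We call $\mu=s-c$ the *margin* and $p-c$ the *markup*.

**Rewards:** In [1] a sale earns $p-c$, a purchase earns $s-p$, and an unserved client loses $\ell$. We add $\ell$ to every client period, which changes no decision. A purchase then earns $s+\ell-p$, and no trade earns zero.

**Regeneration:** An agent survives each period with probability $\beta$. Her lifetime $\zeta$ has mean $T=1/(1-\beta)$. Her replacement draws a budget from a distribution $\Psi$ with a density and bounded support.

**Best Response Policy:** Let $v(b)$ be the optimal expected remaining reward. It is nondecreasing, since a richer agent can copy the bids of a poorer one. The *gain* of a trade with reward $r$ that moves the budget from $b$ to $b'$ is $r+\beta(v(b')-v(b))$. The Bellman equation reads

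$$
\frac{2v(b)}{T}=\max_{\text{ask}}\mathbb E[\text{gain}]+\max_{\text{feasible bid}}\mathbb E[\text{gain}]. \tag{1}
$$

**Mean Field Equilibrium:** A stationary policy is *consistent* with a belief about asks and bids if it generates that belief under its stationary budget distribution. An MFE is a belief together with a consistent policy that is optimal at every budget. Ties may be randomized, as in [1]. The *trade ratio* $\tau$ is the probability that a match ends in trade. The number of prices is the size of the support of the ask distribution.

Each trade yields total reward $\mu+\ell$. Our comparisons of trade ratios are therefore also comparisons of welfare gains over autarky.

**Lifetime Counts:** The expected number of periods of a given kind in a life is $T$ times their stationary probability. The last period of a life has the stationary law.

For a price $p_i$, let $g_i$ be the believed probability of an ask equal to $p_i$, and $D_i$ that of a bid of at least $p_i$. Primes denote the probabilities generated by the policy. Let $n_i$ be an agent's sales minus purchases at $p_i$, over her whole life unless stated otherwise. Then

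$$
\mathbb E\,n_i=\frac T2\,(g_i'D_i-g_iD_i'). \tag{2}
$$

**Funded Entrants:** Throughout, set

$$
N=\lceil T\ln^2T\rceil,\qquad \eta=\Psi\big((c-\lambda-\mu N,\infty)\big). \tag{3}
$$

Entrants counted by $\eta$ are *funded*. Every other entrant falls short of the cost $c$ by at least $N$ margins, even with credit.

Asymptotic notation refers to $T\to\infty$ with $m,\delta,\alpha$ fixed. It is uniform over the beliefs and policies considered. A quantity is *negligible* if it is $o(T^{-j})$ for every $j$. An agent is *young* during her first $N$ periods. The probability $\beta^N$ of outliving them is negligible. Since $\mathbb E\zeta^2\le2T^2$, Cauchy–Schwarz shows that events of negligible probability contribute negligibly to expected lifetime counts.

## III. A Limit on Trade with $m$ Prices

**Theorem 1.** *For each $m\ge1$ there are constants $C_m,T_m$ such that the following holds in both models whenever $T\ge T_m$. Every consistent policy whose trades use at most $m$ prices, all at least $c$, satisfies*

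$$
\tau\le C_m\big(\eta T^m\ln^{m-1}T+1/T\big).
$$

*In particular, this holds for every MFE with at most $m$ prices.*

*Proof:* A sale below $c$ has negative gain, while asking $c$ has gain zero. So the first statement implies the second.

Let $x\ge0$ be the vector of markups, and let $n=(n_1,\dots,n_m)$. By (2), $\mathbb En=0$. Set $\Lambda=\lceil(m+2)T\ln T\rceil$, which is less than $N$ for large $T$. Call an agent *ordinary* if she is unfunded and $\zeta\le\Lambda$.

An agent who never buys has $n\ge0$. Suppose an ordinary agent with entry budget $b_0$ makes her last purchase at price $c+x_j$, with count vector $n^-$ just before it. Feasibility gives

$$
c+x_j-\lambda\le b_0+x\cdot n^-+\mu\Lambda .
$$

Hence $x\cdot n^--x_j\ge\mu(N-\Lambda)>0$. All her later trades are sales, so her final count lies in

$$
\mathcal N=\{n\in\mathbb Z^m:\ \|n\|_1\le\Lambda,\ x\cdot n>0\}.
$$

The polyhedron $\{\xi\ge0:\ \xi\cdot n\ge1\text{ for all }n\in\mathcal N\}$ contains a multiple of $x$ and contains no line. It therefore has a vertex $\xi$. This vertex solves a nonsingular integer system whose $m$ rows have norm at most $\Lambda$ and whose right-hand sides are $0$ or $1$. Cramer's rule and Hadamard's inequality give $\xi_i\le W:=m\Lambda^{m-1}$.

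Since $|\xi\cdot n|\le W\zeta$, every agent satisfies

$$
\mathbf 1\{\text{she ever buys}\}\le \xi\cdot n+2W\zeta\,\mathbf 1\{\text{she is not ordinary}\}.
$$

She buys in her last period with probability $\tau/2$. Taking expectations,

$$
\tau\le4m\Lambda^{m-1}\big(\eta T+(\Lambda+T)\beta^\Lambda\big).
$$

The claim follows from $\beta^\Lambda\le T^{-m-2}$. ∎

## IV. Best Response Policy

We now construct the hard-budget market that attains the exponent $m$.

### A. The Market

Fix $m\ge1$ and $\delta\in(0,1)$. Define the constants

$$
\gamma=\frac{\delta}{8m},\qquad z_1=\frac\delta4,\qquad A=\frac{8}{z_1^2}\Big(\frac4\gamma\Big)^{m-1},\qquad z_0=\frac1{8A}.
$$

Let $B=100N$ and $x_i=B^{m-i}$ for $0\le i\le m$. The market has

$$
c=x_1,\qquad \mu=1/B,\qquad \ell=B^{3m}.
$$

We measure wealth by $w=b-c$ and regard $v$ as a function of $w$. There are $m+1$ classes of entrants. In each class, $w$ is uniform within $1/100$ of the center shown.

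| Class | Center of $w$ | Mass |
|---|---|---|
| $0$ | $x_0/2$ | $AT^{-m}$ |
| $1\le i<m$ | $-x_i/2$ | $\gamma$ |
| $m$ | $-1/2$ | the remainder, at least $1/2$ |

Only class $0$ is funded, so $\eta=AT^{-m}$.

The menu of prices is $p_i=c+x_i$ for $1\le i\le m$. For now, asks lie on the menu and bids lie on the menu or at zero. Section V removes this restriction. A client can afford $p_i$ exactly when $w\ge x_i$, and the purchase earns $r_i=\ell+\mu-x_i\in[\ell/2,\ell]$. Thus $0\le v\le\ell T$.

Put $L_i=\frac\eta2(\gamma T/4)^{i-1}$ and $U_i=2\eta T^{i-1}$. We consider beliefs in the box

$$
g_i\in[\gamma/2,2\gamma],\quad D_i\in[L_i,U_i]\quad(i<m),\qquad z:=g_m-D_m\in[z_0,z_1], \tag{4}
$$

where $g_m=1-\sum_{i<m}g_i$. With the convention $D_0=0$, these beliefs satisfy

$$
D_{i-1}=O(D_i/T),\qquad D_{m-1}=O(T^{-2}),\qquad g_m,D_m\ge1/2 .
$$

### B. Properties of the Value Function

Call the points of $x_i(\mathbb Z+\frac12)$ the *$i$-midpoints*. Modulo $x_i$, any trade moves wealth by at most $x_i/B$. Hence a young agent of class $i$ stays within $x_i/50$ of the $i$-midpoints.

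**Lemma 1.** *If $w$ and $w'$ lie within $x_i/10$ of the same $i$-midpoint, then $|v(w)-v(w')|\le\ell T\beta^N$.*

*Proof:* Let either agent copy the other's bids. For $N$ periods they remain within $0.11x_i$ of a common $i$-midpoint. Each affordability threshold is a multiple of $x_i$ or lies in $(0,x_i/100]$, so the same bids are feasible for both. Later periods contribute at most $\ell T\beta^N$. ∎

### C. Best Response Policy Characterization

A young agent of class $i<m$ is *waiting* if $w<0$ and *active* if $w>0$. Class $0$ is active from entry. Positive wealth stays positive.

**Lemma 2.** *For large $T$, every optimal menu policy against a belief in (4) has the following properties.*

1. *An active agent of class $i$ bids at least $p_{i+1}$.*
2. *A waiting agent of class $i$ asks $p_i$.*
3. *An agent with $w\ge1$ bids at least $p_m$.*
4. *An agent within $1/50$ of an $m$-midpoint, with $-1\le\lfloor w\rfloor\le\sqrt T$, asks $p_m$.*

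*Proof:* A waiting agent gains little from a price too small to cover her deficit, and the prices above the smallest sufficient one are accepted far less often. An agent near zero wealth expects to run short, so she prefers the nearly certain sale. Appendix A gives the estimates. ∎

## V. Mean Field Equilibrium

For any market and any menu $p_1>\dots>p_m\ge c$, let $\mathcal B$ be the compact convex set of beliefs $u=(g,D)$ on the menu. Let $\Gamma(u)$ be the set of beliefs generated by optimal stationary menu policies against $u$.

**Lemma 3.** *In either model, $u\in\Gamma(u)$ gives an MFE of the game with unrestricted prices. Moreover, if $\mathcal U\subseteq\mathcal B$ is nonempty, compact and convex, and $\phi:\mathcal U\times\mathcal B\to\mathcal U$ is continuous, then $u=\phi(u,u')$ for some $u\in\mathcal U$ and $u'\in\Gamma(u)$.*

*Proof:* Deviations can be rounded to the menu, and Kakutani's theorem applies. See Appendix B. ∎

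**Lemma 4.** *In the market of Section IV, for large $T$, every optimal menu policy against a belief in (4) satisfies $g_i'\in[\gamma/2,2\gamma]$ and $D_i'\in[L_i,U_i]$ for all $i<m$. Moreover, $\mathbb En_m>0$ if $z=z_0$, and $\mathbb En_m<0$ if $z=z_1$.*

*Proof:* The active mass grows by a factor $\Theta(T)$ from each class to the next. The sign of $\mathbb En_m$ compares the savings of class $m$ with the net spending of active agents. See Appendix B. ∎

**Theorem 2.** *Fix $m\ge1$ and $\delta\in(0,1)$. For all large $T$, the hard-budget market of Section IV has $\eta=AT^{-m}$ and an MFE with exactly $m$ prices and $\tau\ge1-\delta$. If $m\ge2$, every MFE of this market with fewer than $m$ prices, on or off the menu, has $\tau=O(T^{-1}\ln^{m-2}T)$.*

*Proof:* Apply Lemma 3 to the box (4), letting $\phi$ clip each coordinate of $u'$ to its interval. By Lemma 4, $g'=g$ and $D_i'=D_i$ for $i<m$. With $z'=g_m'-D_m'$, identity (2) becomes

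$$
\mathbb En_m=\frac T2\,g_m(z'-z).
$$

If $z=z_0$, then $z'>z_0$, so $z'$ does not clip to $z_0$. The case $z=z_1$ is excluded in the same way. Thus $z$ is interior and $z'=z$, which gives an MFE.

All $g_i$ are positive, and

$$
\tau\ge g_mD_m\ge(1-\delta/4)(1-\delta/2)\ge1-\delta .
$$

The last claim is Theorem 1 with $m-1$ prices. ∎

## VI. Case Study: Bank Loans

The bank model is the main case in [1]. The preceding construction does not carry over directly, because waiting agents could spend their credit. We use a different market, with only two classes of entrants. Here it is accumulated savings that make the high price worth trying.

**Theorem 3.** *Fix $\alpha>0$ and $\delta\in(0,1)$. For all large $T$ there is a bank market with $\eta=O(T^{-2}\ln T)$ and $s/\mu=\Theta(T\ln^2T)$ that has a two-price MFE with $\tau\ge1-\delta$. Every single-price MFE of this market has $\tau=O(T^{-1}\ln T)$.*

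*Proof:* The high price lies just below $s+\ell$. Funded agents pay it, while an agent who has received it only once keeps the proceeds for purchases at the low price. Appendix C gives the construction and the fixed point argument. ∎

By Theorem 1, this funded fraction is optimal for two prices up to a factor $O(\ln^2T)$. The next result shows that such a gap requires $s/\mu=\Omega(T)$. So the relative margin is also optimal up to that factor.

**Theorem 4.** *In either model, let $J=\lceil s/\mu\rceil$ and suppose $T\ge8J$. Then there is an MFE with the single price $s$ and $\tau\ge1-4J/T$.*

*Proof:* Take the menu $\{s\}$ and a belief $D\in[1/2,1]$. Sales income does not depend on the policy, so an optimal policy maximizes expected purchases.

An agent can wait until she has made $J$ sales. She then has $b\ge s$ and can buy at every opportunity, since such a purchase leaves her budget unchanged. The wait lasts at most $2J/D\le4J$ periods in expectation. So an optimal policy makes at least $T/2-2J$ expected purchases, and $D'\ge1-4J/T\ge1/2$. Lemma 3, with clipping to $[1/2,1]$, gives $D'=D$. ∎

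## VII. Conclusion

In thin-margin sharing markets, restricting attention to one price can lose almost all attainable trade. Under hard budgets, each additional price lowers the smallest workable funded fraction by a factor of the mean lifetime, up to logarithms.

We have proved that these equilibria exist, and make no claim that learning dynamics reach them. It remains open whether the logarithms in Theorem 1 are needed, and whether the hierarchy continues beyond two prices at a fixed overdraft penalty.

## Appendix

### A. Proofs in Section IV

**Proof of Lemma 2.** The expected gain from asking $p_j$ is

$$
G_j(w)=D_j\big[x_j+\beta(v(w+x_j)-v(w))\big].
$$

*Part 1.* The agent can afford every $p_j$ with $j>i$. By Lemma 1, each such purchase has gain at least $\ell/2-\ell T\beta^N>0$. Since all $g_j$ are positive, bidding $p_{i+1}$ is strictly better than bidding less.

*Part 2.* For $j<i$ we have $G_j\le2\ell TD_{i-1}=O(\ell D_i)$. For $j>i$, Lemma 1 gives $G_j\le x_1+\ell T\beta^N\le2\ell T^{-2m}$.

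From wealth $w+x_i\ge48N$, the agent can accept every ask $p_m$ for $N$ periods. Thus

$$
v(w+x_i)\ge(1-\beta^N)\,T\cdot\frac{g_m}2\cdot\frac\ell2\ge\frac{\ell T}9 .
$$

From wealth $w$, she cannot buy until she meets a bid of at least $p_i$ or lives $N$ more periods. Thus

$$
v(w)\le x_1T+\ell T(TD_i+\beta^N)=o(\ell T).
$$

It follows that $G_i\ge\ell TD_i/10$. Since $D_i=\Omega(T^{-m})$, this exceeds every other $G_j$.

*Part 3.* Let an agent at $w-1+\mu$ copy an optimal agent at $w$, capping her bid at what she can afford. At the first purchase she misses, she loses at most $r_m$ and becomes at least as rich as the other agent. So $v(w)-v(w-1+\mu)\le r_m$. A purchase at $p_m$ therefore has gain at least $(1-\beta)r_m>0$.

*Part 4.* Write $k=\lfloor w\rfloor$, and first suppose $k\ge0$. An optimal agent at $w$ is alive for the next $t=\lfloor T/2\rfloor$ periods with probability at least $1/2$. Given this, both of the following hold with probability $1-o(1)$ during those periods.

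- She meets no bid above $p_m$, since $tD_{m-1}=o(1)$.
- The asks $p_m$ she meets outnumber the bids of at least $p_m$ she meets by more than $\sqrt T$. Indeed, the difference has mean $zt/2$ and variance at most $t$.

On this event each sale raises $k$ by one, each purchase lowers it by at least one, and $k$ stays nonnegative. So she passes up an ask $p_m$.

An agent at $w+1$ can copy her, but bid at least $p_m$ until the first such occasion. This yields one extra purchase and leaves the copier at least as rich. Hence $v(w+1)-v(w)\ge\ell/5$ and $G_m(w)\ge\ell/11$. In contrast, at every wealth,

$$
G_j\le2\ell TD_{m-1}=O(\ell/T)\qquad(j<m). \tag{5}
$$

Now suppose $k=-1$. The preceding case and (1) give $v(w+1)\ge\ell T/22$. If $v(w)<\ell T/44$, then $G_m(w)=\Omega(\ell T)$. Otherwise (1) gives $\max_jG_j(w)\ge\ell/22$, because no purchase is affordable at $w$. In both cases (5) shows that only $p_m$ attains the maximum. ∎

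### B. Proofs in Section V

**Proof of Lemma 3.** Against a menu belief, rounding a bid down to the menu or to zero changes nothing. Rounding an ask below $p_1$ up to the menu preserves its acceptance probability and does not lower its gain. An ask above $p_1$ has expected gain zero, while menu asks have nonnegative gain. So the menu value function solves the unrestricted Bellman equation. This proves the first claim.

For the second claim we show that $\Gamma$ has nonempty convex values and a closed graph. An action $a$ is a pair consisting of an ask and a bid, and there are finitely many. Let $Q_u$ be the transition kernel given survival. The Bellman operator is a $\beta$-contraction on bounded Borel functions. Hence an optimal stationary policy exists, and $v$ is continuous in $u$ in the supremum norm. So is the loss $\Delta_u(b,a)\ge0$ from using the feasible action $a$ once at budget $b$.

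A probability measure $\sigma$ on feasible pairs $(b,a)$ is the stationary law of an optimal policy exactly when

$$
\int\Delta_u\,d\sigma=0,\qquad \int f(b)\,d\sigma=(1-\beta)\int f\,d\Psi+\beta\int Q_uf\,d\sigma \tag{6}
$$

for all bounded Borel $f$. For sufficiency, disintegrate $\sigma$ into a policy and redefine it optimally on a null set. The balance equation for that policy has a unique solution because $\beta<1$. Both (6) and the generated belief are affine in $\sigma$, so $\Gamma(u)$ is convex.

Apart from mass $\beta^t$, the budget marginal of any such $\sigma$ is dominated by the sum of the images of $\Psi$ under all sequences of fewer than $t$ trades. This sum is a finite measure independent of $u$. It has a density, because the trade maps are piecewise affine with slopes at least one.

The densities of the measures $\sigma$ are therefore uniformly integrable and tight. By the Dunford–Pettis theorem, every sequence of them has a subsequence converging weakly in $L^1$. When the beliefs converge, $Q_uf$ and $\Delta_u$ converge uniformly, so (6) passes to the limit. Feasibility and the generated belief also pass to the limit. Thus the graph is closed.

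Now apply Kakutani's theorem to $(u,u')\mapsto\{\phi(u,u')\}\times\Gamma(u)$ on $\mathcal U\times\mathcal B$. ∎

**Proof of Lemma 4.**

*Class $m$.* While such an agent is young and $k=\lfloor w\rfloor\le\sqrt T$, she trades only at $p_m$. By Lemma 2, $k$ starts at $-1$, rises with probability $D_m/2$, and falls with probability $g_m/2$ when $k\ge1$.

Couple this chain monotonically with its stationary version, which has $\mathbb P(k\ge j)=q^j$ for $q=D_m/g_m\le1-z_0$. The probability of exceeding $\sqrt T$ while young is at most $(N+1)q^{\sqrt T}$. From here on we discard this negligible event, and all agents who are not young.

The two chains have met once the stationary copy visits zero after the first upward step. This time is bounded in probability, uniformly over (4), and the second moments of both chains are uniformly bounded. Since $n_m=k+1$, class $m$ has mean net count $1/(1-q)+o(1)=g_m/z+o(1)$. Its contribution to $\mathbb En_m$ therefore lies in

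$$
\Big[\frac1{4z}-o(1),\ \frac1z+o(1)\Big]. \tag{7}
$$

*Active agents.* Let $a_i$ be the stationary mass of active agents of class $i$. Then $a_0=(1-o(1))\eta$. For $1\le i<m$, a waiting agent becomes active with probability $D_i/2$ per period. Up to a negligible error,

$$
a_i=\gamma\,\frac{\beta D_i/2}{1-\beta+\beta D_i/2}=(1+o(1))\frac{\gamma TD_i}2 .
$$

Hence $a_{i-1}\ge(2-o(1))L_i$ for $1\le i\le m$. The total active mass $a$ satisfies

$$
\frac4{z_1^2T}=L_m\le a\le\frac{2A}T. \tag{8}
$$

For $i<m$, Lemma 2 now gives $g_i'=\gamma+O(1/T)$ and $D_i'\ge a_{i-1}\ge L_i$.

*Upper bound on $D_i'$ for $i<m$.* Agents who are funded or have sold at a price above $p_i$ have mass at most $\eta+TD_{i-1}/2$. Any other agent bidding at least $p_i$ is active and of class at least $i$.

Such an agent had $w\le0.52x_i$ on becoming active. Cheaper trades and margins have since added at most $0.01x_i$. Her wealth is positive, so her purchases at $p_i$ cannot outnumber her sales at $p_i$ since becoming active.

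Suppose these agents contribute $\rho$ to $D_i'$. Their expected purchases at $p_i$ per entrant are $Tg_i\rho/2$. Expected sales at $p_i$ by active agents are at most $TaD_i/2$. Thus $\rho\le aD_i/g_i=o(U_i)$, and

$$
D_i'\le\eta+TD_{i-1}/2+o(U_i)\le\big(\tfrac12+o(1)\big)U_i .
$$

*The sign of $\mathbb En_m$.* Waiting agents do not trade at $p_m$. In each period an active agent buys at $p_m$ with probability $g_m/2$, and sells there with probability at most $D_m/2$. So active agents contribute between $-Ta/2$ and $-zTa/2$. With (7) and (8),

$$
\frac1{4z}-A-o(1)\le\mathbb En_m\le\frac1z-\frac{2z}{z_1^2}+o(1).
$$

The lower bound is $A-o(1)$ at $z_0$. The upper bound is $-1/z_1+o(1)$ at $z_1$. ∎

### C. Proofs in Section VI

**Proof of Theorem 3.** The constants in this proof are independent of those in Section IV. Set

$$
\gamma=\frac\delta2,\quad A=\frac{2000}{\gamma^2},\quad d=\frac{\alpha}{4(1+\alpha)},\quad H=\lceil T^3\rceil,\quad \kappa=5^{-3N}.
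$$

The market has $c=1$, $\mu=d/N$ and $\ell=H-\mu+\kappa$. The menu is $p_1=H+1$, $p_2=2$. Sales at these prices earn $H$ and $1$. Purchases earn $\kappa$ and $r=H-1+\kappa$.

Choose an integer $t_0$ with $HT\beta^{t_0}<\kappa$, and let $R=(H+1)(t_0+N+1)$. A fraction $\eta=AT^{-2}\ln T$ of entrants have budgets uniform on $[R,R+1]$. The rest have budgets uniform on $[0,d]$. Since $\lambda\le1-4d+\mu$, the latter are unfunded. Theorem 1 now gives the single-price bound.

A young unfunded agent has budget $k+e$, where $k=n_2+Hn_1$ is computed from her trades so far and $0\le e\le2d$. This holds by induction. Since $e+\lambda<1$, she can afford a menu price $p$ exactly when $k\ge p$, so she never overdraws. Each purchase leaves $k\ge1$.

Consider beliefs in the box

$$
g_1\in[(\ln T)^{-2},\gamma],\qquad D_1\in[\eta/2,2\eta],\qquad D_2\in[1-T^{-1/2},1]. \tag{9}
$$

For large $T$ they satisfy $g_2\ge1/2$ and $y:=D_2-g_2\ge g_1/2$. Call a sale at $p_1$ a *windfall*. Call an ask $p_2$ that a client does not accept a *miss*.

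*Step 1: $D_1'=(1+o(1))\eta$.* Two agents with budgets at least $(H+1)t_0$ can copy each other for $t_0$ periods, so their values differ by less than $\kappa$. For a young funded agent both purchases therefore have positive gain, and she bids $p_1$.

Now consider a young unfunded agent with budget $b$ and $H+1\le k\le H+N$. Paying $p_1$ would leave $b'\le N+1$. With probability at least $5^{-(2N+3)}$, an agent at $b'$ meets $2N+3$ consecutive asks $p_2$. She must miss one, since each purchase lowers her budget by at least $1/2$.

An agent at $b$ can copy her and also make that purchase. Copying never reduces the lead in budget, and the lead exceeds $2$, so the copier stays richer. Thus

$$
\beta(v(b)-v(b'))\ge\beta r\,5^{-(2N+3)}>\kappa,
$$

and bidding $p_1$ is strictly worse than bidding $p_2$.

It follows that a young unfunded agent pays $p_1$ only when $n_1\ge2$. Her purchases at $p_1$ are at most her windfalls after the first, whose expected number is at most $(TD_1)^2$. These agents contribute at most $2TD_1^2/g_1=o(\eta)$ to $D_1'$.

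*Step 2: An unfunded entrant's objective.* For any menu policy, possibly history dependent, let $S_i$ and $P_i$ be her expected sales and purchases at $p_i$. Put $\nu=S_2-P_2$, and let $F=Tg_2/2-P_2$ be her expected number of misses.

Counting server periods gives $S_1/D_1+S_2/D_2=T/2$. Her payoff $HS_1+S_2+\kappa P_1+rP_2$ therefore equals a constant plus

$$
-\theta(\nu+\omega F)+\kappa P_1,\qquad \theta=\frac{HD_1}{D_2}-1,\qquad\omega=\frac{r-\theta}{\theta}.
$$

Here $\theta\to\infty$ and $\omega=(1+o(1))/D_1$. Marking an optimal policy by a star, we obtain, for every policy,

$$
\nu^*+\omega F^*\le\nu+\omega F+1. \tag{10}
$$

*Step 3: A greedy benchmark.* The greedy policy always asks $p_2$, and bids $p_2$ exactly when $k\ge2$. Its count $k_t$ dominates a random walk with steps in $[-1,1]$ and drift $y/2$. Hoeffding's lemma gives $\mathbb P(k_t\le1)\le2e^{-ty^2/8}$. So its expected number of misses is $F^{\rm gr}=O(y^{-2})=O(\ln^4T)$.

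Since $|\nu|\le T$ for every policy, (10) gives $F^*\le F^{\rm gr}+o(1)$. Hence

$$
1-D_2'\le\eta+\frac{2F^*}{Tg_2}<T^{-1/2}. \tag{11}
$$

We also need a lower bound on $F^*$. Run any policy alongside the greedy one, until the agent first meets a bid $p_1$ or ceases to be young. The greedy agent has at least as many sales at all times. Whenever the purchase counts agree and the other agent can buy, so can the greedy one. Thus the other policy has at least as many misses over this stretch.

Given the greedy trajectory, the probability of having met a bid $p_1$ within $t$ periods is at most $tD_1/D_2\le2tD_1$. Therefore

$$
F^*\ge F^{\rm gr}-\sum_{t\ge0}4tD_1e^{-ty^2/8}-T\beta^N\ge F^{\rm gr}-O(D_1y^{-4}). \tag{12}
$$

*Step 4: If $g_1=\gamma$, then $\mathbb En_2<0$.* Let $K=\lceil(20/\gamma)\ln T\rceil$. Consider the test policy that acts greedily, except that it asks $p_1$ whenever $k\ge K$. It agrees with the greedy policy until $k$ first reaches $K$.

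Afterwards, $(K-k)^+$ is dominated by a stationary reflected walk with tail $q^j$, where $q=g_2/D_2\le1-\gamma/2$. So the test policy has

$$
F\le F^{\rm gr}+Tq^{K-1}=F^{\rm gr}+O(T^{-9}).
$$

Since $y\ge\gamma/2$, inequalities (10) and (12) yield $\nu^*\le\nu+O(1)$.

We next bound $\nu$ for the test policy, under which $n_2\le K$ at all times. Consider the periods of life up to and including the first windfall, or the whole life if there is none. Their expected number is $T'\ge1/(1-\beta+D_1)=(1-o(1))T$. Let $X$ be the expected number of times she asks $p_1$ in them. Counting trades at $p_2$ gives

$$
K\ge D_2(T'/2-X)-g_2T'/2\ge yT'/2-X .
$$

Thus $X\ge\gamma T/5$, and a windfall occurs with probability $D_1X\ge\eta\gamma T/10$.

For $H$ periods after a windfall she accepts every ask $p_2$ and never sells at $p_2$. She outlives these periods with negligible probability. So the expected later change in $n_2$ is at most $-T/5$, and

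$$
\nu\le K-\frac{\eta\gamma T^2}{50}\le1-\frac{20}\gamma\ln T .
$$

Hence $\nu^*\to-\infty$. Funded entrants contribute at most $\eta T=o(1)$ in absolute value, so $\mathbb En_2<0$.

*Step 5: The fixed point.* Apply Lemma 3 to the box (9), letting $\phi$ clip the vector $(2g_1-g_1',D_1',D_2')$ to the box. Step 1 and (11) give $D'=D$. With $h=g_1'-g_1$, identity (2) becomes

$$
\mathbb En_2=-\frac T2D_2h. \tag{13}
$$

If $h<0$, the fixed point condition forces $g_1=\gamma$. Then (13) contradicts Step 4.

If $h>0$, it forces $g_1=(\ln T)^{-2}$. The probability of a windfall is at most $Tg_1'D_1/2=o(1)$. Until her first windfall, a young unfunded agent has $n_2=k\ge0$, and $n_2\ge1$ once she has bought. An agent buys in her last period with probability at least $g_2D_2/2\ge1/5$. After a windfall, $n_2$ falls by at most $T$ in expectation. Therefore

$$
\mathbb En_2\ge\frac15-o(1)-\frac{T^2g_1'D_1}2\ge\frac15-o(1)-Ah\ln T .
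$$

With (13), this gives $(A\ln T-TD_2/2)\,h\ge1/5-o(1)$, which is impossible for large $T$.

So $h=0$, and we have an MFE. Both prices are asked with positive probability, and

$$
\tau\ge g_2D_2\ge(1-\delta/2)(1-T^{-1/2})\ge1-\delta. \qquad∎
$$
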